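\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\C}{\mathbb{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\mat}{\mathbf{Mat}}
\newcommand{\mb}{\mathbf}
\newcommand{\bPi}{\mathbf{\Pi}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Robust high-order time integration of tree tensor networks\\ with logarithmic rank overhead}
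\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct and analyze a deterministic basis-update \& Galerkin (BUG) integrator of any order $p$ for tree tensor networks. Its error bound involves neither normal components of the right-hand side nor an accumulated truncation tolerance. For a Lipschitz continuous right-hand side and a solution with $p+1$ continuous derivatives, the error is $O(\delta+h^p+\eta_r)$. Here $\delta$ is the initial error, $h$ is the step size, and $\eta_r$ is the smallest total variation in time of the difference between the exact solution and a sequence of networks of rank at most $r$. The constants do not depend on singular values, ranks, or the tree. For $n$ steps on a tree with $N$ edges, the integrator uses ranks $O(N^{3/2}r\log(Nn))$, and it needs the values of the right-hand side in network format. The main ingredient is a truncation that, below a rank cap, discards a tail of singular values only if this tail is flat. For matrices and $r\ge2$, we prove that ranks of order $r\log n$ are necessary for every deterministic SVD truncation that selects its rank from the singular values and has error $O(\eta_r)$ for exact increments.
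\end{abstract}

\section{Introduction}\label{sec:intro}
This work concerns the low-rank time integration of tensor differential equations
\begin{equation}\label{eq:ode}
 \dot A(t)=F(t,A(t)),\qquad A(t)\in\V:=\C^{n_1\times\dots\times n_d},\qquad 0\le t\le T,
\end{equation}
whose solution is too large to be stored entry by entry. Dynamical low-rank approximation \cite{KL07} replaces $A(t)$ by a factorized approximation, here a tree tensor network, and moves it along the projection of $F$ onto the tangent space of the low-rank manifold. An integrator for this purpose is called robust if its error constants stay bounded when singular values tend to zero.

Robust first-order methods include the projector-splitting integrator \cite{LO14,KLW16,CLW21} and the augmented and parallel basis-update \& Galerkin (BUG) integrators \cite{CKL22,CLS23,CKLS24}. Kusch and Sulz \cite{KS26} recently obtained two rank-adaptive BUG integrators of second order for Tucker tensors and tree tensor networks. After $n$ steps of size $h$, their bound reads
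\begin{equation}\label{eq:KS}
 \|Y_n-A(t_n)\|\le c_0\delta+c_1h^2+c_2h\varepsilon_r^{\max}+c_3\varepsilon_{2r}^{\max}+c_4n\vartheta,
\end{equation}
where $\delta$ is the initial error, the $\varepsilon$-terms bound normal components of $F$, and $\vartheta$ is the truncation tolerance. For matrices, BUG integrators of arbitrary order are due to Nobile and Riffaud \cite{NR25} and to Hauck, Kusch and Schotth\"ofer \cite{HKS26}. Their bounds contain the same two kinds of terms. At fixed rank the truncation term can be avoided \cite{KV19,HKS26,Zha26}, but the normal components remain. Neither kind of term is controlled by how well the solution can be approximated at low rank; see Example~\ref{ex:stall}.

Other methods avoid the tangent space. Step-truncation schemes \cite{RDV22} and BUG schemes enriched with the singular vectors of $F$ \cite{AC25} converge when the tolerance is tied to the local error, which by itself gives no control of the ranks. The randomized matrix integrators of Lam, Ceruti and Kressner \cite{LCK25} work at fixed rank and assume that the exact flow keeps low-rank matrices close to low rank. Closest to our aim are the results that bound computed ranks by best approximation ranks. Bachmayr, Dolbeault and Sachsenmaier \cite{BDS25} do this for linear matrix problems by iterated soft thresholding, with a factor $h^{-3}$ in the rank bound. Their approach is extended to hierarchical tensors in \cite{BJSV26}, and Dolbeault, Sachsenmaier and Zoccolan \cite{DSZ26} obtain rank bounds for explicit step-truncation schemes for matrices.

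We replace the last three terms of \eqref{eq:KS} by one quantity that depends on the exact solution alone, and we raise the order. Let $\eta_r$ be the smallest total variation on the time grid, initial value included, of $A-X$, where $X$ ranges over sequences of networks of rank at most $r$. For Lipschitz continuous $F$ and $A\in C^{p+1}$, the BUG integrator constructed below satisfies
\begin{equation}\label{eq:new}
 \|Y_n-A(t_n)\|\le c_0\delta+c_1h^p+c_2\eta_r
 \qquad\text{at ranks}\qquad O\bigl(N^{3/2}r\log(Nn)\bigr),
\end{equation}
where $N\le 2d-2$ counts the edges of the tree and the constants are independent of the tree (Theorem~\ref{thm:main}). The quantity $\eta_r$ is at most a constant times the initial error plus the sum of the local errors of \emph{any} integrator with ranks at most $r$. In particular, it is bounded by the sum that leads to \eqref{eq:KS}, and it can be far smaller.

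The new ingredient is the choice of the truncation rank. Discarding a flat tail of singular values does not increase the distance to any network of rank $r$, provided the distance is measured in a suitable combination of Frobenius and nuclear norms. If no tail is flat, the singular values decay geometrically, and a cut at a logarithmically larger rank is harmless. For matrices, the logarithm cannot be removed by any deterministic rule that reads the truncation rank off the singular values (Theorem~\ref{thm:lower}). The truncation can also be inserted into the fully parallel integrator of \cite{KS26}, where it turns $n\vartheta$ into $\eta_r$ (Theorem~\ref{thm:any}).

The improvement has costs. The working ranks exceed the comparison rank $r$, and the integrator uses the values of $F$ as tree tensor networks rather than only their tangential parts. The benchmark $\eta_r$ is at least as large as the pointwise best approximation error used in \cite{BDS25,BJSV26,DSZ26}, so \eqref{eq:new} does not contain those results; Proposition~\ref{prop:eta} relates the two benchmarks. As in \cite{KS26}, the constants depend on the Lipschitz constant of $F$. The paper is theoretical and reports no numerical experiments.

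Section~\ref{sec:recap} recalls tree tensor networks and examines the terms in \eqref{eq:KS}. Section~\ref{sec:trunc} introduces and analyzes the truncation. The integrator and its error bound follow in Section~\ref{sec:bug}, and Section~\ref{sec:lower} proves the lower bound on the ranks.

\section{Recap: Tree tensor networks and their truncation}\label{sec:recap}
Tensors are written in italic and matrices in bold capitals, and $\|\cdot\|$ is the Frobenius norm. We fix a tree $\bar\tau$ with leaves $1,\dots,d$ in which every inner vertex has at least two children, and we identify a subtree $\tau$ with its set of leaves. For $I\subset\{1,\dots,d\}$, the matricization $\mat_I(Z)$ has the modes in $I$ as row indices and the other modes as column indices. We write $\rank_\tau Z$ for the rank of $\mat_\tau(Z)$ and $\|Z\|_\tau:=\|\mat_\tau(Z)\|_*$ for its nuclear norm, the sum of its singular values.

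Let $\E$ be the set of proper subtrees of $\bar\tau$, which we call edges, and let $N=|\E|$. If the root has two children, their matricizations are transposes of each other and we include only one of them in $\E$. Thus $N=1$ for matrices. For a vector $r=(r_\tau)_{\tau\in\E}$ of positive integers, the closed set
\[
 \M_r:=\{Z\in\V:\ \rank_\tau Z\le r_\tau\ \text{for all }\tau\in\E\}
\]
consists of the tensors that have a tree tensor network representation with bond dimensions $r_\tau$; see \cite{Hac12,CLW21}. A linear combination of $m$ elements of $\M_r$ lies in $\M_{mr}$.

To \emph{cut $Z$ at the edge $\tau$ to rank $j$} means to keep the first $j$ terms of an SVD of $\mat_\tau(Z)$. For a network, this takes QR decompositions of the factors and one small SVD \cite{Gra10,Hac12}. Singular values are ordered decreasingly and continued by zeros. We will use Weyl's inequality in the form
\begin{equation}\label{eq:weyl}
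 \sigma_{i+m}(\mb Z)\le\sigma_i(\mb Z-\mb X)\qquad\text{if }\rank\mb X\le m.
\end{equation}

We call $\tau$ and its complement the two \emph{sides} of the edge $\tau$. Two subtrees are nested or disjoint. Hence, for all $\tau,\omega\in\E$,
\begin{equation}\label{eq:sides}
 \text{some side $I$ of $\tau$ is contained in some side $J$ of $\omega$.}
\end{equation}
A cut at $\tau$ can be realized by an orthogonal projection acting on the modes of either side of $\tau$. If we choose the side $I$, the cut multiplies $\mat_J(Z)$ from the left. Therefore a cut does not increase the rank at any edge.

The integrators of \cite{KS26} pre-augment the bases, solve Galerkin equations, and cut at all edges according to the tolerance $\vartheta$. Their bound \eqref{eq:KS} is stated in \cite[Theorems 3.3, 4.1 and 5.3]{KS26}. We will compare it with the following quantity.

\begin{definition}\label{def:eta}
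For tensors $A_0,\dots,A_n\in\V$, set
\[
 \eta_r:=\inf\Bigl\{\|R_0\|+\sum_{k=1}^n\|R_k-R_{k-1}\|:\ R_k=A_k-X_k,\ \ X_0,\dots,X_n\in\M_r\Bigr\}.
\]
For the solution of \eqref{eq:ode} we take $A_k=A(t_k)$, where $t_k=kh$ and $h=T/n$.
\end{definition}

If $A(t)=X(t)+R(t)$ with $X(t)\in\M_r$ and absolutely continuous $R$, then
\begin{equation}\label{eq:eta-cont}
 \eta_r\le\|R(0)\|+\int_0^T\|\dot R(t)\|\,dt\qquad\text{for every }n.
\end{equation}
Splittings of this kind appear in the analysis of Kieri, Lubich and Walach \cite{KLW16}, where they are derived from a bound on the normal components.

\begin{example}\label{ex:stall}
Let $T=1$ and $\mb A(t)=\operatorname{diag}(t,2h,\dots,2h)$, with $s$ entries equal to $2h$. Then $\eta_1\le2h\sqrt s$. The right-hand side $\operatorname{diag}(1,0,\dots,0)$ is normal to the rank-$s$ manifold at $\mb A(0)$, so its normal component has norm one. Suppose even that the increments $\operatorname{diag}(h,0,\dots,0)$ are computed exactly. Truncation with tolerance $\vartheta=h$ removes each of them, and so does truncation to the fixed rank $s$. The final error is $1=n\vartheta$. Thus the last term in \eqref{eq:KS} can be attained, and truncation to a fixed rank $s$ can guarantee an error of at most $C\eta_1$ only if $s\ge n^2/(4C^2)$.
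\end{example}

\section{Flat-tail truncation}\label{sec:trunc}
We first leave the differential equation aside. Given increments $\Delta_0,\dots,\Delta_n\in\V$, one after the other, we want to add them up at bounded rank.

\subsection{Formulation of the algorithm}
The inputs are the comparison rank $r$ and the number of steps $n\ge1$. From them we define
\begin{equation}\label{eq:param}
 \gamma=\bigl\lceil N\sqrt{2N+4}\,\bigr\rceil,\qquad \kappa=\gamma+N+2,\qquad
 \lambda=\bigl\lceil\ln\bigl(N(n+1)\bigr)\bigr\rceil,\qquad s=\bigl(\kappa(\lambda+1)+1\bigr)r .
\end{equation}
For matrices, this gives $s=(6\lceil\ln(n+1)\rceil+7)r$. We order $\E$ so that children precede their parents, and use two sweeps through $\E$ in this order. Each cut acts on the result of the previous one.
\begin{enumerate}
\item \textbf{Compression} $\cS_\varrho$, for a rank vector $\varrho$: Cut at each edge $\tau$ to rank $(N+1)\varrho_\tau$.
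\item \textbf{Flat-tail truncation} $\cT$: At each edge $\tau$, let $\sigma_i$ be the current singular values. Call an index $j\in\{0,\dots,s_\tau\}$ \emph{flat} if
\begin{equation}\label{eq:flat}
 \theta_j:=\sum_{i>j}\sigma_i\ \ge\ \kappa\, r_\tau\,\sigma_{j+1}.
\end{equation}
Cut to a flat index if there is one, and to rank $s_\tau$ otherwise.
\end{enumerate}
Starting from $Y_{-1}=0$, the increments are accumulated by
\begin{equation}\label{eq:update}
 Y_k=\cT\bigl(Y_{k-1}+\cS_{2r}(\Delta_k)\bigr),\qquad k=0,\dots,n.
\end{equation}
Since cuts do not increase ranks, $\cS_\varrho$ maps into $\M_{(N+1)\varrho}$ and $Y_k\in\M_s$.

\begin{remark}
The analysis holds for every choice among the flat indices. The smallest one compresses most. The largest one discards least, and it leaves the tensor unchanged if the rank at $\tau$ is at most $s_\tau$. Evaluating \eqref{eq:flat} needs only the singular values that an SVD truncation computes anyway.
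\end{remark}

\subsection{Robust bound for repeated truncation}
The following theorem compares \eqref{eq:update} with all sequences of rank $r$ at once. The increments are arbitrary and may depend on earlier iterates.

\begin{theorem}\label{thm:track}
For all $X_0,\dots,X_n\in\M_r$ and $X_{-1}=0$, the iterates \eqref{eq:update} satisfy
\[
 \|Y_k-X_k\|\le 11\sum_{j=0}^k\bigl\|\Delta_j-(X_j-X_{j-1})\bigr\|,\qquad 0\le k\le n.
\]
\end{theorem}

The proof measures the error in the norm
\begin{equation}\label{eq:Phi}
 \Phi(E):=\|E\|+\frac1\gamma\sum_{\omega\in\E}\frac{\|E\|_\omega}{\sqrt{r_\omega}}
\end{equation}
and has three parts.
\begin{itemize}
\item Lemma~\ref{le:cut} shows that the harm done by one cut is controlled by the largest discarded singular value, while the nuclear norm at the cut edge gains the sum of all discarded singular values.
\item Lemma~\ref{le:flat} concludes that $\cT$ almost does not increase the $\Phi$-distance to any element of $\M_r$.
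\item Lemma~\ref{le:compress} bounds the error of a compressed increment. This error has low rank, so its $\Phi$-norm is comparable to its Frobenius norm.
\end{itemize}
Comparing an online method with the best sequence that uses fewer resources, by means of a potential function, follows Sleator and Tarjan \cite{ST85}. Paying for a loss in a few directions by a gain in many is also the idea behind Frequent Directions \cite{GLPW16}. The block splitting used for \eqref{eq:cut-c} below comes from nuclear norm recovery \cite{RFP10}.

\begin{lemma}\label{le:cut}
Let $Z^+$ be obtained by cutting $Z\in\V$ at $\tau$ to rank $j$. Let $\sigma_i$ be the singular values of $\mat_\tau(Z)$, $\alpha=\sigma_{j+1}$ and $\theta_j=\sum_{i>j}\sigma_i$. For $X\in\M_r$, the errors $E=Z-X$ and $E^+=Z^+-X$ satisfy
\begin{subequations}\label{eq:cut}
\begin{align}
 \|E^+\|&\le\|E\|+\sqrt{r_\tau}\,\alpha,\label{eq:cut-a}\\
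 \|E^+\|_\omega&\le\|E\|_\omega+\sqrt{r_\omega r_\tau}\,\alpha\qquad(\omega\in\E,\ \omega\ne\tau),\label{eq:cut-b}\\
 \|E^+\|_\tau&\le\|E\|_\tau+3r_\tau\alpha-\theta_j.\label{eq:cut-c}
\end{align}
\end{subequations}
\end{lemma}

\begin{proof}
Put $D=Z-Z^+$ and abbreviate $\mb Z_I=\mat_I(Z)$, and likewise for the other tensors.

(a) Let $I$ be either side of $\tau$, and let $\bPi$ be the orthogonal projection onto the retained left singular vectors of $\mb Z_I$. Then $\mb Z_I^+=\bPi\mb Z_I$, and $\mb D_I=(\mb I-\bPi)\mb Z_I$ has spectral norm $\alpha$. Let $\mb P$ be the orthogonal projection onto the range of $(\mb I-\bPi)\mb X_I$. We have $\rank\mb P\le r_\tau$ and $\mb P\bPi=0$, and the orthogonal projection $\bPi+\mb P$ fixes $\mb X_I$. Hence
\begin{equation}\label{eq:key}
 \mb E_I^+=(\bPi+\mb P)\mb E_I-\mb P\mb D_I,\qquad \|\mb P\mb D_I\|\le\sqrt{r_\tau}\,\alpha .
\end{equation}
This gives \eqref{eq:cut-a}.

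(b) Choose sides $I\subset J$ as in \eqref{eq:sides}, and take $\bPi$ and $\mb P$ from (a) for this $I$. On the matricization for $J$, they act from the left as the orthogonal projections $\wt\bPi=\bPi\otimes\mb I$ and $\wt{\mb P}=\mb P\otimes\mb I$, where the identity belongs to the modes $J\setminus I$. Let $\mb Q$ be the orthogonal projection onto the range of $(\mb I-\wt\bPi)\mb X_J$. Then $\rank\mb Q\le r_\omega$, and as in (a),
\[
 \mb E_J^+=(\wt\bPi+\mb Q)\mb E_J-\mb Q\mb D_J .
\]
The first term has nuclear norm at most $\|E\|_\omega$. The identity $\mb P(\mb I-\bPi)\mb X_I=(\mb I-\bPi)\mb X_I$, matricized for $J$, shows that the range of $\mb Q$ lies in that of $\wt{\mb P}$. Consequently,
\[
 \|\mb Q\mb D_J\|_*\le\sqrt{r_\omega}\,\|\mb Q\mb D_J\|\le\sqrt{r_\omega}\,\|\wt{\mb P}\mb D_J\|
 =\sqrt{r_\omega}\,\|\mb P\mb D_I\|\le\sqrt{r_\omega r_\tau}\,\alpha .
\]

(c) Take $I=\tau$ and drop the subscript. Let $\bPi'$ and $\mb P'$ be the projections that (a) yields for the adjoint matrices $\mb Z^*$ and $\mb X^*$. Set $\mb U=\bPi+\mb P$ and $\mb V=\bPi'+\mb P'$. Both $\mb X$ and $\mb Z^+$ are fixed by $\mb U$ from the left and by $\mb V$ from the right, and $\bPi\mb D=0$, $\mb D\bPi'=0$. From $\mb E=\mb E^++\mb D$ we obtain
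\[
 \mb U\mb E\mb V=\mb E^++\mb P\mb D\mb P',\qquad
 (\mb I-\mb U)\mb E(\mb I-\mb V)=\mb D-\mb P\mb D-(\mb I-\mb P)\mb D\mb P' .
\]
The sum of these two blocks is the mean of $\mb E$ and $(2\mb U-\mb I)\mb E(2\mb V-\mb I)$. Since the outer factors are unitary, this sum has nuclear norm at most $\|\mb E\|_*$. The blocks have orthogonal column spaces and orthogonal row spaces, so their nuclear norms add. Each of the matrices $\mb P\mb D\mb P'$, $\mb P\mb D$ and $(\mb I-\mb P)\mb D\mb P'$ has rank at most $r_\tau$ and spectral norm at most $\alpha$. Therefore
\[
 \|\mb E\|_*\ge\bigl(\|\mb E^+\|_*-r_\tau\alpha\bigr)+\bigl(\theta_j-2r_\tau\alpha\bigr),
\]
which is \eqref{eq:cut-c}.
\end{proof}

The constant $\kappa$ in \eqref{eq:flat} is chosen so that the gain in \eqref{eq:cut-c} pays for all losses.

\begin{lemma}\label{le:flat}
For all $Z\in\V$ and $X\in\M_r$,
\[
 \Phi(\cT(Z)-X)\le(1+e^{-\lambda})^N\,\Phi(Z-X).
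\]
\end{lemma}

\begin{proof}
Consider one cut, in the notation of Lemma~\ref{le:cut}. Adding the estimates \eqref{eq:cut} with the weights of \eqref{eq:Phi} gives
\begin{equation}\label{eq:balance}
 \Phi(E^+)-\Phi(E)\le\frac{\bigl(\gamma+(N-1)+3\bigr)r_\tau\alpha-\theta_j}{\gamma\sqrt{r_\tau}}
 =\frac{\kappa r_\tau\sigma_{j+1}-\theta_j}{\gamma\sqrt{r_\tau}} .
\end{equation}
If $j$ is flat, the right-hand side is nonpositive.

Suppose that no index is flat, so that $j=s_\tau$, and put $m=\kappa r_\tau$. For $0\le i\le s_\tau$ we then have
\[
 \theta_{i+1}=\theta_i-\sigma_{i+1}\le(1-1/m)\,\theta_i\le e^{-1/m}\theta_i .
\]
Since $s_\tau-m=r_\tau+\lambda m$, it follows that
\[
 m\,\sigma_{s_\tau+1}\le\theta_{s_\tau-m}\le e^{-\lambda}\theta_{r_\tau}\le e^{-\lambda}\|E\|_\tau ,
\]
where the last inequality uses \eqref{eq:weyl}. Now \eqref{eq:balance} yields $\Phi(E^+)\le(1+e^{-\lambda})\Phi(E)$. Applying this to the $N$ cuts proves the lemma.
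\end{proof}

It remains to treat the compression. That hard thresholding improves when more terms are kept than the target has is known from sparse and low-rank estimation \cite{JTK14}. We combine this with the nested projections of the leaves-to-root SVD \cite{Gra10} to obtain a constant that does not depend on the tree.

\begin{lemma}\label{le:compress}
For all $Z\in\V$ and $X\in\M_\varrho$, we have $\|\cS_\varrho(Z)-X\|\le2\|Z-X\|$.
\end{lemma}

\begin{proof}
Let $\tau_1,\dots,\tau_N$ be the edges in the order of the sweep, and let $E=Z-X$. The $i$th cut applies an orthogonal projection $\Pi_i$ on $\V$. It acts on the modes in $\tau_i$ and projects onto the retained left singular vectors with nonzero singular value. Put $P_0=\mathrm{id}$ and $P_i=\Pi_i\cdots\Pi_1$.

We show by induction that the $\Pi_i$ commute. Let $l<i$. If $\tau_l$ and $\tau_i$ are disjoint, there is nothing to prove. Otherwise $\tau_l\subset\tau_i$. By the induction hypothesis, $\Pi_l$ fixes $P_{i-1}Z$, and so it fixes the column space of $\mat_{\tau_i}(P_{i-1}Z)$. Hence $\Pi_l\Pi_i=\Pi_i$, and taking adjoints gives $\Pi_i\Pi_l=\Pi_i$. It follows that $P_N$ and $\Theta_i:=(\mathrm{id}-\Pi_i)P_{i-1}$, $i=1,\dots,N$, are mutually orthogonal projections that sum to the identity.

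Fix $i$ and let $m=\varrho_{\tau_i}$. Each $\Pi_l$ with $l\le i$ acts on one side of $\tau_i$, so $P_{i-1}X$ and $\Theta_iX$ have rank at most $m$ at $\tau_i$. By \eqref{eq:weyl}, the spectral norm of $\mat_{\tau_i}(\Theta_iZ)$ is
\[
 \sigma_{(N+1)m+1}\bigl(\mat_{\tau_i}(P_{i-1}Z)\bigr)\le\sigma_{Nm+1}\bigl(\mat_{\tau_i}(P_{i-1}E)\bigr)\le\frac{\|E\|}{\sqrt{Nm}} .
\]
We matricize $\Theta_iX=\Theta_iZ-\Theta_iE$ at $\tau_i$ and project onto the column space of the left-hand side. This space has dimension at most $m$, so
\[
 \|\Theta_iX\|\le N^{-1/2}\|E\|+\|\Theta_iE\| .
\]
Finally, $\cS_\varrho(Z)-X=P_NE-\sum_i\Theta_iX$ is an orthogonal sum. The triangle inequality in $\mathbb R^{N+1}$ gives
\[
 \|\cS_\varrho(Z)-X\|\le\Bigl(\|P_NE\|^2+\sum_{i=1}^N\|\Theta_iE\|^2\Bigr)^{1/2}+\|E\|=2\|E\| .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:track}]
Let $G_k=\cS_{2r}(\Delta_k)-(X_k-X_{k-1})$. Since $G_k\in\M_{(2N+4)r}$, we have $\|G_k\|_\omega\le\sqrt{(2N+4)r_\omega}\,\|G_k\|$ at every edge. The choice of $\gamma$ and Lemma~\ref{le:compress} with $\varrho=2r$ imply
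\[
 \Phi(G_k)\le2\|G_k\|\le4\|\Delta_k-(X_k-X_{k-1})\| .
\]
We apply Lemma~\ref{le:flat} with $X=X_k$ and $Z=Y_{k-1}+\cS_{2r}(\Delta_k)$, for which $Z-X=Y_{k-1}-X_{k-1}+G_k$. This gives
\[
 \Phi(Y_k-X_k)\le(1+e^{-\lambda})^N\bigl(\Phi(Y_{k-1}-X_{k-1})+\Phi(G_k)\bigr).
\]
By the choice of $\lambda$, we have $(1+e^{-\lambda})^{N(n+1)}\le e$. The claim follows by induction, because $\|\cdot\|\le\Phi$ and $4e<11$.
\end{proof}

\section{High-order BUG integrator for tree tensor networks}\label{sec:bug}
We now generate the increments from \eqref{eq:ode}. As in the augmented integrator of \cite{KS26}, the bases are enlarged before a Galerkin step. We enlarge them by dominant subspaces of values of $F$, an idea used for matrices by Appel\"o and Cheng \cite{AC25}. The order is raised by Picard sweeps with intermediate compression, as in \cite{BDS25}.

\subsection{Formulation of the algorithm}
Fix $p\ge1$ and distinct nodes $\xi_1,\dots,\xi_p\in[0,1]$. Let $\ell_1,\dots,\ell_p$ be their Lagrange polynomials and $a_{ij}=\int_0^{\xi_i}\ell_j(x)\,dx$. Given an initial approximation $Y^{\mathrm{in}}$, we set $\Delta_0=Y^{\mathrm{in}}$ and compute $Y_0$ from \eqref{eq:update}. The step from $Y_k$ to $Y_{k+1}$ has four parts.
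\begin{enumerate}
\item \textbf{Pre-augment}: Set $K_i^0=0$. For $\nu=1,\dots,p$ compute, in parallel over $i=1,\dots,p$,
\begin{equation}\label{eq:sweep}
 K_i^\nu=\cS_{(p+1)r}\Bigl(F\Bigl(t_k+\xi_ih,\ Y_k+h\sum_{j=1}^pa_{ij}K_j^{\nu-1}\Bigr)\Bigr).
\end{equation}
\item \textbf{Basis update}: For each proper subtree $\tau$, let $\wh{\mb U}_\tau$ be an orthonormal basis of the range of
\[
 \bigl[\mat_\tau(Y_k),\ \mat_\tau(K_1^p),\ \dots,\ \mat_\tau(K_p^p)\bigr].
\]
These bases are nested. They are computed in factorized form from the leaves to the root, as when networks are added.
\item \textbf{Galerkin step}: Let $\tau_1,\dots,\tau_m$ be the children of the root and $\wh P=\bigotimes_{i=1}^m\wh{\mb U}_{\tau_i}\wh{\mb U}_{\tau_i}^*$. On $[t_k,t_{k+1}]$ solve
\begin{equation}\label{eq:galerkin}
 \dot{\wh Y}(t)=\wh PF(t,\wh Y(t)),\qquad\wh Y(t_k)=Y_k .
\end{equation}
The range of $\wh P$ contains $Y_k$ and all $K_i^p$. Thus \eqref{eq:galerkin} is a differential equation for the connecting tensor at the root only.
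\item \textbf{Truncate}: Set $\Delta_{k+1}=\wh Y(t_{k+1})-Y_k$ and compute $Y_{k+1}$ from \eqref{eq:update}.
\end{enumerate}

\begin{remark}\label{rem:ranks}
The iterates lie in $\M_s$. The arguments of $F$, the Galerkin solution and the inputs of $\cT$ lie in $\M_{\hat s}$, where
\[
 \hat s=s+p(p+1)(N+1)r .
\]
Within a step, only the values of $F$ before compression can have larger ranks. If $F$ is a linear tree tensor network operator with bond dimensions at most $b$, their ranks are at most $b\hat s$, and no full tensor is formed.
\end{remark}

\subsection{Robust error bound}
We assume the following.
\begin{enumerate}[label=A\arabic*,ref=A\arabic*]
\item\label{A1} $F:[0,T]\times\V\to\V$ is continuous, and $\|F(t,Y)-F(t,Z)\|\le L\|Y-Z\|$ for all $t$, $Y$ and $Z$.
\item\label{A2} The solution satisfies $A\in C^{p+1}([0,T];\V)$, with $\|\dot A(t)\|\le M$ and $\|A^{(p+1)}(t)\|\le M$.
\item\label{A3} $\|Y^{\mathrm{in}}-A(0)\|\le\delta$.
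\end{enumerate}
For $p=2$, the constants in \cite{KS26} also depend on a bound for the third derivative of the solution. No assumption is made on normal components.

\begin{theorem}\label{thm:main}
Assume \ref{A1}--\ref{A3}. Let $n\ge p$, $h=T/n$, and let $r$ be any rank vector. Then the integrator produces $Y_k\in\M_s$, with $s$ from \eqref{eq:param}, and
\[
 \|Y_k-A(t_k)\|\le c_0\delta+c_1Mh^p+c_2\eta_r,\qquad 0\le k\le n .
\]
The constants depend only on $p$, the nodes, $L$ and $T$. In particular, they are independent of $h$, $r$, the tree, the mode sizes, and all singular values.
\end{theorem}

In this subsection, $C$ denotes constants with the dependence stated in the theorem; note that $h\le T$. We fix arbitrary $X_0,\dots,X_n\in\M_r$ and write
\[
 R_k=A(t_k)-X_k,\qquad v=\|R_0\|+\sum_{k=1}^n\|R_k-R_{k-1}\|,\qquad e_k=\|Y_k-A(t_k)\| .
\]
For $0\le k<n$ let $k'=\min\{k,n-p\}$, so that $[t_k,t_{k+1}]\subset[t_{k'},t_{k'+p}]$, and put
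\[
 u_k=\sum_{j=k'+1}^{k'+p}\|R_j-R_{j-1}\|,\qquad\zeta_k=e_k+Mh^p+u_k/h .
\]
An index $j$ occurs in $u_k$ only if $2-p\le j-k\le p$. Hence $\sum_ku_k\le2pv$.

The proof shows in turn that $\dot A$ is close to low rank (Lemma~\ref{le:slope}), that the pre-augmentation approximates it (Lemma~\ref{le:sweep}), and that the Galerkin step returns an accurate increment (Lemma~\ref{le:incr}). Theorem~\ref{thm:track} then takes the place of the usual summation of truncation errors.

\begin{lemma}\label{le:slope}
For $t\in[t_k,t_{k+1}]$, we have $\dist(\dot A(t),\M_{(p+1)r})\le C(Mh^p+u_k/h)$.
\end{lemma}

\begin{proof}
Let $\mathcal I$ denote interpolation by polynomials of degree at most $p$ at $t_{k'},\dots,t_{k'+p}$. The derivative $(\mathcal IX)'(t)$ is a linear combination of $p+1$ elements of $\M_r$, so it lies in $\M_{(p+1)r}$. Since $\mathcal I$ reproduces constants,
\[
 \dot A-(\mathcal IX)'=(A-\mathcal IA)'+\bigl(\mathcal I(R-R_{k'})\bigr)' .
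\]
On $[t_{k'},t_{k'+p}]$, the derivatives of the Lagrange basis are bounded by $C/h$. Subtracting from $A$ its Taylor polynomial of degree $p$ therefore bounds the first term by $CMh^p$. The second term is at most $Cu_k/h$, because $\|R_j-R_{k'}\|\le u_k$ at the interpolation points.
\end{proof}

The same Taylor argument, applied to $\dot A$ and the nodes $\xi_j$, gives
\begin{equation}\label{eq:interp}
 \Bigl\|\dot A(t_k+xh)-\sum_{j=1}^p\ell_j(x)\dot A(t_k+\xi_jh)\Bigr\|\le CMh^p,\qquad0\le x\le1 .
\end{equation}

\begin{lemma}\label{le:sweep}
The pre-augmentation satisfies $\max_i\|K_i^p-\dot A(t_k+\xi_ih)\|\le C\zeta_k$.
\end{lemma}

\begin{proof}
Let $\mu_\nu=\max_i\|K_i^\nu-\dot A(t_k+\xi_ih)\|$, so that $\mu_0\le M$. Integrating \eqref{eq:interp} yields
\[
 \Bigl\|Y_k+h\sum_{j=1}^pa_{ij}K_j^{\nu-1}-A(t_k+\xi_ih)\Bigr\|\le e_k+Ch\mu_{\nu-1}+CMh^{p+1}.
\]
Lemma~\ref{le:compress} and the triangle inequality imply, for all $Z,W\in\V$,
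\[
 \|\cS_\varrho(Z)-W\|\le2\|Z-W\|+3\dist(W,\M_\varrho).
\]
We use this with $\varrho=(p+1)r$, with $Z$ the value of $F$ in \eqref{eq:sweep}, and with $W=\dot A(t_k+\xi_ih)$. By \ref{A1} and Lemma~\ref{le:slope}, we get $\mu_\nu\le Ch\mu_{\nu-1}+C\zeta_k$. After $p$ sweeps, $\mu_p\le Ch^pM+C\zeta_k\le C\zeta_k$.
\end{proof}

\begin{lemma}\label{le:incr}
The increment satisfies $\|\Delta_{k+1}-(A(t_{k+1})-A(t_k))\|\le Ch\zeta_k$.
\end{lemma}

\begin{proof}
The range of $\wh P$ contains $\sum_j\ell_j(x)K_j^p$ for every $x$. By \eqref{eq:interp} and Lemma~\ref{le:sweep}, we thus have $\|(\mathrm{id}-\wh P)\dot A(t)\|\le C\zeta_k$ on $[t_k,t_{k+1}]$. The function $G(t)=\wh Y(t)-Y_k-(A(t)-A(t_k))$ vanishes at $t_k$ and satisfies
\[
 \dot G=\wh P\bigl(F(t,\wh Y)-F(t,A)\bigr)-(\mathrm{id}-\wh P)\dot A .
\]
Hence $\|\dot G\|\le L(\|G\|+e_k)+C\zeta_k$, and Gronwall's inequality gives $\|G(t_{k+1})\|\le Ch\zeta_k$.
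\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $\|\Delta_0-X_0\|\le\delta+\|R_0\|$ and, for $j\ge1$,
\[
 \Delta_j-(X_j-X_{j-1})=\Delta_j-\bigl(A(t_j)-A(t_{j-1})\bigr)+(R_j-R_{j-1}).
\]
Since $\|R_k\|\le v$, Theorem~\ref{thm:track} gives
\begin{equation}\label{eq:master}
 e_k\le11\delta+12v+11\sum_{j=1}^k\bigl\|\Delta_j-\bigl(A(t_j)-A(t_{j-1})\bigr)\bigr\| .
\end{equation}
With Lemma~\ref{le:incr} and $\sum_ju_j\le2pv$, this becomes
\[
 e_k\le11\delta+C(Mh^p+v)+Ch\sum_{j=0}^{k-1}e_j .
\]
The discrete Gronwall inequality yields $e_k\le e^{CT}\bigl(11\delta+C(Mh^p+v)\bigr)$. The iterates do not depend on $X_0,\dots,X_n$, so we may replace $v$ by its infimum $\eta_r$.
\end{proof}

\subsection{Properties}
Let $\varphi_k$ be the exact flow of \eqref{eq:ode} from $t_{k-1}$ to $t_k$. Under \ref{A1}, Gronwall's inequality gives
\begin{equation}\label{eq:flow}
 \bigl\|(\varphi_k(Y)-Y)-(\varphi_k(Z)-Z)\bigr\|\le(e^{Lh}-1)\|Y-Z\| .
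\end{equation}

\paragraph{Comparison with other error bounds.}
We bound $\eta_r$ by local errors, by normal components, and by best approximation errors.

\begin{proposition}\label{prop:eta}
Assume \ref{A1}.
\begin{enumerate}[label=(\alph*)]
\item For all $X_0,\dots,X_n\in\M_r$,
\[
 \eta_r\le e^{LT}\Bigl(\|X_0-A(0)\|+\sum_{k=1}^n\|X_k-\varphi_k(X_{k-1})\|\Bigr).
\]
\item Suppose that the manifold $\M_r^\circ$ of tensors with ranks exactly $r$ is nonempty, and that the normal component of $F(t,Y)$ has norm at most $\varepsilon$ for all $t\in[0,T]$ and $Y\in\M_r^\circ$. Then
\[
 \eta_r\le e^{LT}\bigl(\dist(A(0),\M_r)+Te^{Lh}\varepsilon\bigr).
\]
\item Let $\beta_r=\max_{0\le t\le T}\dist(A(t),\M_r)$. Then $\eta_r\le(2n+1)\beta_r$. If $A\in C^{m+1}$ for some $m\ge1$, then also
\[
 \eta_{(m+1)r}\le C\bigl(\beta_r+\beta_r^{m/(m+1)}\bigr),
\]
where $C$ depends only on $m$, $T$ and $\max_t\|A^{(m+1)}(t)\|$.
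\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $R_k=A(t_k)-X_k$ and $d_k=\|X_k-\varphi_k(X_{k-1})\|$. By \eqref{eq:flow},
\[
 \|R_k-R_{k-1}\|\le(e^{Lh}-1)\|R_{k-1}\|+d_k .
\]
The sums $v_k=\|R_0\|+\sum_{j=1}^k\|R_j-R_{j-1}\|$ dominate $\|R_k\|$. Hence $v_k\le e^{Lh}v_{k-1}+d_k$, which proves (a).

(b) We first recall the structure of the tangent space; cf.\ \cite{UV13}. A tangent vector at $Y\in\M_r^\circ$ is a sum $\sum_\tau W_\tau$ over the vertices of the tree, where $W_\tau$ arises from varying only the factor at $\tau$. In particular, $Y+zW_\tau\in\M_r$ for all $z\in\C$. The terms can be chosen mutually orthogonal. To see this, go from the leaves to the root, and move the part of the variation of the basis $\mb U_\tau$ that lies in the range of $\mb U_\tau$ into the parent factor. The projection onto this range then annihilates $W_\tau$ and fixes the terms of all vertices outside the subtree $\tau$.

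The set $\M_r^\circ$ is dense in $\M_r$, because the factors that give ranks exactly $r$ form a nonempty Zariski-open set. Given $Y\in\M_r$, we approximate it from $\M_r^\circ$ and decompose the tangential parts of $F$ as above. By orthogonality, all terms stay bounded. Passing to a subsequence and using that $\M_r$ is closed, we find
\[
 F(t,Y)=\sum_\tau W_\tau+W^\perp,\qquad\|W^\perp\|\le\varepsilon,\qquad Y+\C W_\tau\subset\M_r .
\]
Now let $B(t)$ solve \eqref{eq:ode} with $B(t_{k-1})\in\M_r$, and consider the Lipschitz function $w(t)=\dist(B(t),\M_r)$. If $Y$ is a point of $\M_r$ nearest to $B(t)$, then $B(t)-Y$ is orthogonal to every $W_\tau$. Wherever $w$ is positive and differentiable, we therefore have
\[
 \dot w=\frac{\operatorname{Re}\langle B-Y,F(t,B)\rangle}{w}\le Lw+\varepsilon .
\]
Almost everywhere on $\{w=0\}$ we have $\dot w=0$. Hence $w(t_k)\le he^{Lh}\varepsilon$. It remains to apply (a), with $X_0$ a best approximation of $A(0)$ and $X_k$ a best approximation of $\varphi_k(X_{k-1})$ in $\M_r$.

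(c) Taking best approximations at the grid points gives the first bound. It also gives the second one if $\beta_r=0$. Otherwise, divide $[0,T]$ into $J$ equal intervals. On each of them, interpolate best approximations of $A$ from $\M_r$ at $m+1$ equidistant points, end points included. This defines a continuous piecewise polynomial $X(t)\in\M_{(m+1)r}$. As in Lemma~\ref{le:slope}, we have $\|\dot A-\dot X\|\le C(J^{-m}+J\beta_r)$. The claim follows from \eqref{eq:eta-cont} with $J=\lceil\beta_r^{-1/(m+1)}\rceil$.
\end{proof}

In (a) we may take for $X_k$ the iterates of either integrator of \cite{KS26}, with any tolerance, and for $r$ an upper bound of their ranks. The right-hand side of (a) is then the sum of local errors from which \eqref{eq:KS} is derived. For $p\ge2$ and this $r$, the bound of Theorem~\ref{thm:main} is therefore at least as good as \eqref{eq:KS}, up to constants. In Example~\ref{ex:stall} with $s=1$, it is $O(h)$, whereas \eqref{eq:KS} is of order one.

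Under the hypothesis of (b), and for $Y^{\mathrm{in}}\in\M_r$, we obtain the error $O(\delta+h^p+\varepsilon)$ on every tree. By (c), the error is $O(\delta+h^p)$ as soon as $A(t)$ can be approximated in $\M_r$ to accuracy $h^{p+1}$ at every time. The computed ranks then exceed these approximation ranks only by the factor $O(N^{3/2}\log(Nn))$.

\paragraph{Use with the parallel integrator.}
The truncation does not depend on how the increments are produced.

\begin{theorem}\label{thm:any}
Assume \ref{A1} and \ref{A3}. Let $\Psi_k$ be any one-step method from $t_{k-1}$ to $t_k$, and run \eqref{eq:update} with $\Delta_0=Y^{\mathrm{in}}$ and $\Delta_k=\Psi_k(Y_{k-1})-Y_{k-1}$. Then $Y_k\in\M_s$ and
\[
 \|Y_k-A(t_k)\|\le C\Bigl(\delta+\eta_r+\sum_{j=1}^n\|\Psi_j(Y_{j-1})-\varphi_j(Y_{j-1})\|\Bigr),\qquad 0\le k\le n,
\]
where $C$ depends only on $LT$.
\end{theorem}

\begin{proof}
Inequality \eqref{eq:master} holds for arbitrary $\Delta_1,\dots,\Delta_n$. By \eqref{eq:flow}, its $j$th summand is at most $\|\Psi_j(Y_{j-1})-\varphi_j(Y_{j-1})\|+(e^{Lh}-1)e_{j-1}$. Since $n(e^{Lh}-1)\le e^{LT}-1$, the discrete Gronwall inequality and the infimum over $X_0,\dots,X_n$ give the result.
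\end{proof}

For example, $\Psi_k$ may be the second-order parallel BUG step of \cite{KS26} without its truncation. All differential equations are then still solved in parallel, the ranks are bounded in advance, and $\eta_r$ replaces $n\vartheta$. In this variant the normal components remain in the local errors, now at the ranks of the new iterates.

\paragraph{Norm and energy.}
Like the augmented integrators of \cite{CLS23,KS26}, the Galerkin step \eqref{eq:galerkin} starts from $Y_k$ and takes place in a fixed subspace. For $F(t,Y)=-\mathrm iHY$ with self-adjoint $H$, it is the Schr\"odinger equation with Hamiltonian $\wh PH\wh P$, so it conserves norm and energy. The truncation conserves neither. The resulting drift is controlled through Theorem~\ref{thm:main} and not through a tolerance per step.

\section{Optimality of the rank overhead}\label{sec:lower}
We now consider matrices $\mb A_0,\dots,\mb A_n$ with exact increments $\mb\Delta_k=\mb A_k-\mb A_{k-1}$, where $\mb A_{-1}=0$. We restrict attention to increments of rank at most $2r$, which $\cS_{2r}$ leaves unchanged.

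\begin{definition}
A \emph{rank rule with cap $s$} starts from $\mb Y_{-1}=0$ and forms $\mb Z_k=\mb Y_{k-1}+\mb\Delta_k$ for $k=0,\dots,n$. It chooses $j_k\in\{0,\dots,s\}$ as a deterministic function of the singular values of $\mb Z_0,\dots,\mb Z_k$, and it cuts $\mb Z_k$ to rank $j_k$ to obtain $\mb Y_k$. The function may depend on $k$, $n$, $r$, $s$ and the matrix size.
\end{definition}

This covers truncation to a fixed rank, truncation by variable tolerances with a maximal rank, and flat-tail truncation with, say, the largest flat index. By Theorem~\ref{thm:track}, the latter achieves $\|\mb Y_n-\mb A_n\|\le12\eta_r$ with cap $(6\lceil\ln(n+1)\rceil+7)r$. The next result shows that this dependence on $r$ and $n$ is optimal among rank rules, up to a constant factor.

\begin{theorem}\label{thm:lower}
Let $r\ge2$, $\rho=\lfloor r/2\rfloor$ and $C\ge1$. Consider a rank rule with cap $s$ on square matrices of a fixed size at least $s+3\rho$. If $\|\mb Y_n-\mb A_n\|\le C\eta_r$ holds for all sequences with increments of rank at most $2r$, then
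\[
 s>\rho\left(\frac{\ln(n+1)}{\ln(4C+4)}-2\right).
\]
\end{theorem}

\begin{proof}
We present geometrically decaying singular values to the rule and arrange that the largest ones it discards belong to the low-rank part of $\mb A_k$. Let $K=\lfloor2C\rfloor+2$ and $q=K^{-1/\rho}$. Take distinct coordinate vectors $\mb e_1,\dots,\mb e_{s+2\rho},\mb f_1,\dots,\mb f_\rho$, and set
\[
 \mb G_l=\sum_{i=1}^lq^i\mb e_i\mb e_i^\top,\qquad b=\|\mb G_\rho\| .
\]

(a) We construct integers $0\le l_k\le s+\rho$, matrices $\mb X_k$ of rank at most $r$, and nonnegative diagonal matrices $\mb W_k$ supported on the $\mb f$-coordinates, such that
\begin{equation}\label{eq:invariant}
 \mb Y_k-\mb X_k=\mb G_{l_k}-\mb W_k .
\end{equation}
For $k=-1$, all these quantities are zero. In step $k$, write $l=l_{k-1}$. Let $j=j_k$ be the rank that the rule chooses, given the past, if the nonzero singular values of $\mb Z_k$ are $q,q^2,\dots,q^{l+\rho}$. Define $l_k=\min\{j,l\}+\rho$ and
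\[
 \mb B_k=\sum_{j<i\le l_k}q^i\mb e_i\mb e_i^\top,\qquad
 \mb B_k'=\sum_{j<i\le l_k}q^i\mb f_{i-j}\mb f_{i-j}^\top .
\]
These sums have at most $\rho$ terms and may be empty. Put
\[
 \mb W_k=\mb W_{k-1}+\mb B_k',\qquad\mb X_k=\mb W_k-\mb B_k,\qquad
 \mb\Delta_k=\mb X_k-\mb X_{k-1}+\mb G_{l+\rho}-\mb G_l .
\]
Then $\rank\mb X_k\le2\rho\le r$. With $\mb B_{-1}=0$, we have $\mb X_k-\mb X_{k-1}=\mb B_k'-\mb B_k+\mb B_{k-1}$, so $\rank\mb\Delta_k\le4\rho\le2r$. By \eqref{eq:invariant} for $k-1$,
\[
 \mb Z_k=\mb G_{l+\rho}-\mb B_k+\mb B_k' .
\]
This matrix has the announced singular values, and the nonzero ones are distinct. The rule therefore returns $\mb Y_k=\mb G_{\min\{j,l+\rho\}}=\mb G_{l_k}-\mb B_k$, which proves \eqref{eq:invariant} for $k$.

(b) Call step $k$ \emph{full} if $j_k\le l_{k-1}$, and let $g$ be the sum of $q^{j_k}$ over the full steps. A full step adds $q^{j_k}\sum_{i=1}^\rho q^i\mb f_i\mb f_i^\top$ to $\mb W_{k-1}$, and the other steps add nonnegative entries. Thus $\|\mb W_n\|\ge bg$. With $\mb A_k=\sum_{i\le k}\mb\Delta_i$, both $\mb A_n-\mb X_n$ and $\mb Y_n$ vanish on the $\mb f$-coordinates, where $\mb X_n$ equals $\mb W_n$. Hence
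\begin{equation}\label{eq:err-lower}
 \|\mb Y_n-\mb A_n\|\ge bg .
\end{equation}
Using the $\mb X_k$ in Definition~\ref{def:eta} gives $\eta_r\le b\sum_{k=0}^nq^{l_{k-1}}$. The sequence $l_k$ starts at $0$, is reset to $j_k+\rho$ by a full step, and increases by $\rho$ in every other step. Summing one geometric series for the start and one for each reset, we obtain
\begin{equation}\label{eq:eta-upper}
 \eta_r\le b\,\frac{K+g}{K-1}.
\end{equation}

(c) Let $m=\lceil s/\rho\rceil$. After $m$ consecutive steps that are not full, we have $l_k\ge s$, so the next step is full. There are thus at least $\lfloor(n+1)/(m+1)\rfloor$ full steps, and each contributes at least $q^s\ge K^{-m}$ to $g$.

Suppose that $n+1\ge(2K)^{m+1}$. Then there are at least $K^{m+1}$ full steps, and so $g\ge K$. Since $K-1>2C$, the bounds \eqref{eq:err-lower} and \eqref{eq:eta-upper} give
\[
 C\eta_r\le\frac{2C}{K-1}\,bg<bg\le\|\mb Y_n-\mb A_n\| ,
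\]
contrary to the hypothesis. Hence $n+1<(2K)^{m+1}\le(4C+4)^{m+1}$. Taking logarithms and using $m<s/\rho+1$ completes the proof.
\end{proof}

\begin{remark}
Theorem~\ref{thm:lower} concerns the truncation step for general sequences of increments. It makes no statement about randomized methods or about methods that use more information than singular values. We do not know whether the factor $N^{3/2}$ in the ranks is optimal.
\end{remark}

\end{document}
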